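# Staircase Ceilings: Error Bounds for Fourier Tensor Networks beyond the Flattening Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a linear head, the best squared error of a Fourier Tensor Network (FUTON) is a truncation term plus the squared distance from the signal's coefficient tensor to the tensors of rank $R$. Ashtari et al. bound this distance from below by matricization. On a volume with $K$ basis functions per axis, their bound is zero for $R\ge K$, and they leave a better one open. Every linear flattening gives zero for $R\ge 2K-1$. We introduce the **staircase ceiling**, a semidefinite lower bound valid for every signal. For each fixed $\epsilon>0$ it runs in polynomial time, and on any volume with white Gaussian noise at a bounded signal-to-noise ratio, it certifies with high probability a constant fraction of the noise energy for all $R\le(3-\epsilon)K$. The fraction approaches $5/6$ at $R=K$ and $1/6$ at $R=2K$. In particular, border rank above $(3-\epsilon)K$ can be certified in polynomial time for Gaussian $K\times K\times K$ tensors.

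## 1 Introduction

An *implicit neural representation* stores a signal as a learned function of its coordinates, and one usually has to train it to find out how accurate it can be. FUTON [1] is an exception. Its main error theorem [1, Prop. 1 and Thm. 4] brackets the best error of a rank-$R$ model before training. The lower bound, called the *ceiling* because it caps the PSNR, shows when a model is too small for a target quality.

On volumes, this ceiling has two limitations: (1) a *short range*, as it detects no rank error once $R$ reaches the largest spectral resolution, a regime posed as open in [1, Limitation 6]; and (2) a *barrier*, as no linear map from tensors to matrices can extend that range by more than a factor of two on cubic formats [2].

We introduce a ceiling that passes both. Every tensor of rank $R$ vanishes on a staircase-shaped part of some orthonormal product basis. The signal's energy on that part is therefore unavoidable error. The basis is unknown, so we minimize this energy over a convex relaxation of all such bases. The main work is to show that the relaxation loses almost nothing on Gaussian noise.

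**Contributions.**

- **Lower bound:** We give a ceiling for every signal, with no assumption on the size or conditioning of FUTON's factors.
- **Computational complexity:** At each fixed level, the ceiling is a semidefinite program solvable in polynomial time.
- **Range and strength:** On noisy volumes it stays positive up to rank $(3-\epsilon)K$, with an explicit value. The guarantee is non-asymptotic and allows any mean and covariance.

**Notation.** Tensors are calligraphic, and $z$ is the vector of entries of $\mathcal Z$. Matrices are vectorized row by row. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\langle A,B\rangle=\operatorname{tr}A^\top B$ and $\operatorname{sym}A=(A+A^\top)/2$. A *contraction* is a matrix of norm at most one.

## 2 Related Work

**Flattenings.** If a linear map $F$ sends rank-1 tensors to matrices of rank at most $\rho$, the singular values of $F(\mathcal Z)$ beyond the first $\rho R$ bound the rank-$R$ error from below. Matricization is the simplest case. Koszul flattenings [3] certify rank $(2-\epsilon)K$ in polynomial time [4]. Lovitz [2, Thm. 1.2] proved that $\operatorname{rank}F(\mathcal Z)\le\rho\,(2K-2+\frac2{K+1})$ for every $F$ and every $K\times K\times K$ tensor, so all such bounds vanish for $R\ge2K-1$. Nonlinear flattenings are developed in [5]. To our knowledge, no polynomial-time method was known to certify border rank $(2+\epsilon)K$ for a Gaussian tensor.

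**Substitution.** Closest to our construction is the observation of Landsberg and Michałek [6, Prop. 1.3] that a tensor of border rank $R$ vanishes on a product of three subspaces of total codimension $R$. Theorem 1 refines it by letting the second subspace depend on the first. Dvir [7] combines the two-subspace version with dimension expanders. Lovitz [2] uses substitution to construct one explicit family of border rank $3K-o(K)$, relying on its special support. These works do not give an efficient test that covers all the subspaces for a given input, or a quantitative distance from low rank.

**Sum of Squares and Random Matrices.** Relaxations of the nuclear norm [8] reach higher ranks when the rank-1 terms are bounded. They do not bound FUTON's best error, because the terms of near-best approximations can diverge [9].

Our analysis borrows the Cauchy–Schwarz step for odd-order tensors [8, 10] and symmetric extensions [11]. The gain of $\ell^{-1/2}$ from $\ell$ copies appears in Lancien [12], and the partial transpose of a Wishart matrix was analyzed by Aubrun [13]. Related trade-offs for tensors with independent entries are proved in [14], and without logarithmic losses in [15]. Our treatment of Wick pairings with matrix coefficients is in the spirit of [16, 17]. That random vectors look isotropic to product operators is the idea behind quantum data hiding [18].

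## 3 Preliminaries

### 3.1 The Error of FUTON

FUTON with a linear head is $\hat s_\theta(x)=V\big(U^{(1)\top}\varphi(x_1)\odot\cdots\odot U^{(C)\top}\varphi(x_C)\big)$. Here $\varphi(x_c)$ lists $K_c$ fixed functions, the factor matrices have $R$ columns, and $\odot$ is the entrywise product. Let $s_K$ be the projection of a signal $s$ onto the span of the products of these functions. Let $\mathcal Z$ hold its coefficients in an orthonormal product basis of that span. By [1, Thm. 4],

$$\inf_\theta\|s-\hat s_\theta\|^2=\|s-s_K\|^2+\varepsilon_R(\mathcal Z)^2,\qquad \varepsilon_R(\mathcal Z)=\inf_{\operatorname{rank}\mathcal Y\le R}\|z-y\|. \tag{1}$$

The same theorem gives $\underline\varepsilon_R\le\varepsilon_R(\mathcal Z)\le\overline\varepsilon_R$. The lower bound is the largest rank-$R$ error of a matricization, and the upper bound comes from nested SVDs.

We merge the modes of $\mathcal Z$ into three groups of sizes $n_1\ge n_2\ge n_3\ge2$. Merging does not raise rank, so lower bounds for the merged tensor apply to (1). Put

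$$N=n_1n_2n_3,\qquad \omega=N/n_1^2\le n_3 .$$

A cubic volume has $n_c=\omega=K$. Among the index triples $(i,j,k)$, counted from zero, let $N_R$ be the number with $i+j+k\ge R$ and $N'_R$ the number with $i+j\ge R$.

### 3.2 Pseudo-Expectations

We use a moment relaxation [19]. Let $X_c$ be an $n_c\times n_c$ matrix of real variables for $c=1,2,3$. A *pseudo-expectation of level* $\ell\ge0$ is a linear functional $\mathcal L$ on polynomials of degree at most $2\ell+2$ such that $\mathcal L[1]=1$ and:

- **(P1)** $\mathcal L[f^2]\ge0$ whenever $\deg f\le\ell+1$.
- **(P2)** $\mathcal L\|X_cf\|^2\le\mathcal L\|f\|^2$ and $\mathcal L\|X_c^\top f\|^2\le\mathcal L\|f\|^2$ for every vector $f$ of $n_c$ polynomials of degree at most $\ell$.

Any distribution on triples of contractions gives one. For vectors $f,f'$ of polynomials of degree at most $\ell+1$ and a symmetric matrix $A$, (P1) implies

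$$(\mathcal L[f^\top f'])^2\le\mathcal L\|f\|^2\;\mathcal L\|f'\|^2,\qquad |\mathcal L[f^\top Af]|\le\|A\|\,\mathcal L\|f\|^2. \tag{2}$$

## 4 Methods

### 4.1 The Staircase Ceiling

**Theorem 1 (Staircase; proof in App. A).** *Let $\mathcal Y$ be a real or complex $n_1\times n_2\times n_3$ tensor of rank at most $R$, and let $q\ge1$ be an integer. Then $\Pi y=0$ for an orthogonal projector $\Pi$ of each of the following kinds, where $P,Q,S$ denote orthogonal projectors:*

1. *a sum of at most $q^2$ products $P\otimes Q\otimes S$, with $\operatorname{tr}\Pi\ge N_R-2N/q$;*
2. *a sum of at most $q$ products $P\otimes Q\otimes I$, with $\operatorname{tr}\Pi\ge N'_R-2N/q$.*

Levels $\ell\ge1$ relax the first kind, and level $0$ relaxes the second, with these parameters:

| Level | $X$ | $M_R$ | $\eta$ | $q$ | $\tau$ |
|---|---|---|---|---|---|
| $\ell\ge1$ | $X_1\otimes X_2\otimes X_3$ | $N_R$ | $\ell^{-1/24}$ | $1+\lfloor1/\eta\rfloor$ | $4q^2$ |
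| $\ell=0$ | $X_1\otimes X_2\otimes I$ | $N'_R$ | $(\ln N/\omega)^{1/4}$ | $1+\lfloor1/\eta\rfloor$ | $2q$ |

The *staircase ceiling* is defined by

$$\underline\varepsilon_{R,\ell}(\mathcal Z)^2=\min\Big\{z^\top Hz:\ H=\tau\operatorname{sym}\mathcal L[X],\ \ 0\preceq H\preceq I,\ \ \operatorname{tr}H\ge M_R-2N/q\Big\}, \tag{3}$$

where $\mathcal L$ ranges over pseudo-expectations of level $\ell$. It uses no noise model.

### 4.2 Computational Complexity

**Proposition 1 (Cost; proof in App. D).** *For rational $\mathcal Z$, the value (3) can be computed to within $2^{-b}$ in time polynomial in $N^{\ell+1}$, $b$, and the input length.*

### 4.3 Error Analysis

**Theorem 2 (Error of FUTON beyond flattenings; proof in App. D).** *Let $R\ge1$ and $\ell\ge0$.*

1. *Every signal. For every $\mathcal Z$,*
$$\max\{\underline\varepsilon_R,\ \underline\varepsilon_{R,\ell}(\mathcal Z)\}\le\varepsilon_R(\mathcal Z)\le\overline\varepsilon_R .$$
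*The staircase ceiling is 1-Lipschitz in $z$. It is also at most the distance to the complex tensors of rank at most $R$.*

2. *Every noisy signal. Let $z=z_0+\xi$, where $z_0$ is arbitrary, $\xi\sim\mathcal N(0,\Sigma)$, and $\Sigma\preceq\sigma^2I$. Assume $\omega\ge32\ell^3\ln^2N$ if $\ell\ge1$, and $\omega\ge\ln N$ if $\ell=0$. With $\Lambda_R$ the sum of the $M_R$ smallest eigenvalues of $\Sigma$,*
$$\mathbb E\,\underline\varepsilon_{R,\ell}(\mathcal Z)^2\ \ge\ \underline\varepsilon_{R,\ell}(\mathcal Z_0)^2+\Lambda_R-290\,\eta\,\big(\sigma^2N+\sigma\sqrt N\,\|z_0\|\big). \tag{4}$$

3. *Concentration. In the setting of item 2, for every $u\ge0$, with probability at least $1-e^{-u^2/2}$,*
$$\underline\varepsilon_{R,\ell}(\mathcal Z)\ge\big(\mathbb E\,\underline\varepsilon_{R,\ell}(\mathcal Z)^2\big)^{1/2}-(1+u)\sigma .$$

White Gaussian noise on the samples gives white Gaussian noise on $\mathcal Z$, and then $\Lambda_R=\sigma^2M_R$. For independent uniform variables $U_c$ on $[0,1]$, put

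$$\beta(\alpha)=\Pr[U_1+U_2+U_3\ge\alpha],\qquad \beta_0(\alpha)=\Pr[U_1+U_2\ge\alpha].$$

In particular, $\beta(\alpha)=(3-\alpha)^3/6$ for $2\le\alpha\le3$.

**Corollary 1 (Noisy volumes).** *Fix $0<\alpha<3$, $B\ge0$ and $\delta>0$. There is a level $\ell$, independent of $K$, such that the following holds for all large $K$. Let $R\le\alpha K$ and $\mathcal Z=\mathcal Z_0+\sigma\mathcal G$ of size $K\times K\times K$, with $\mathcal G$ standard Gaussian and $\|z_0\|\le B\sigma K^{3/2}$. With probability at least $1-e^{-K^2/2}$,*
$$\underline\varepsilon_{R,\ell}(\mathcal Z)^2\ge(\beta(\alpha)-\delta)\,\sigma^2K^3 .$$
*Level $0$ satisfies the same bound with $\beta_0$ in place of $\beta$.*

*Proof.* Choose $\ell$ with $290\,\ell^{-1/24}(1+B)\le\delta/2$. At level $0$, we have $\eta\to0$ as $K\to\infty$. The fraction $M_{\lfloor\alpha K\rfloor}/N$ tends to $\beta(\alpha)$ or $\beta_0(\alpha)$, respectively. Apply Theorem 2 with $u=K$. ∎

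With $\mathcal Z_0=0$ and $\delta<\beta(\alpha)$, this certifies in polynomial time that a Gaussian tensor has complex border rank above $\alpha K$. It also certifies a constant relative distance from that rank.

If $\mathcal Z_0$ has rank at most $R$, then $\varepsilon_R^2\le\sigma^2\|g\|^2=(1+o(1))\sigma^2K^3$ with high probability. The ceiling then determines $\varepsilon_R^2$ up to a factor arbitrarily close to $1/\beta(\alpha)$ (Table 1).

**Table 1: Fraction of the energy of white noise certified as error**, as $K\to\infty$. A dash marks a case we do not evaluate.

| $R/K$ | $1/2$ | $1$ | $3/2$ | $2$ | $5/2$ |
|---|---|---|---|---|---|
| Matricization [1], at most | $1/2$ | 0 | 0 | 0 | 0 |
| Any linear flattening [2] | – | – | – | 0 | 0 |
| Staircase, level $0$ | $7/8$ | $1/2$ | $1/8$ | 0 | 0 |
| **Staircase, limit of large fixed level** | **47/48** | **5/6** | **1/2** | **1/6** | **1/48** |
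| Resulting bound on the gap to $\varepsilon_R$ (dB) | 0.1 | 0.8 | 3.1 | 7.8 | 16.9 |

The theorem also covers random textures with a decaying spectrum and no added noise.

**Corollary 2 (Gaussian fields).** *Fix $0<\alpha<3$ and $a>0$. Let the $K\times K\times K$ tensor $\mathcal Z$ have independent centered Gaussian entries with variances $\Theta((1+i+j+k)^{-a})$. For $R\le\alpha K$, a polynomial-time computation certifies $\varepsilon_R(\mathcal Z)^2=\Omega(K^{3-a})$ with probability tending to one.*

*Proof.* Keep only the indices of size at least $(3-\alpha)K/6$ on each axis, which cannot increase $\varepsilon_R$. The remaining cube has side $K'\sim(3+\alpha)K/6$, so $R/K'$ stays bounded away from 3. All its variances are $\Theta(K^{-a})$. Hence $\Lambda_R$ and $\sigma^2N$ are both $\Theta(K^{3-a})$, and Theorem 2 applies with a large fixed $\ell$ and $u=K$. ∎

## 5 Conclusion

The staircase ceiling strengthens the lower side of FUTON's error bracket. On noisy volumes, it extends the range of a polynomial-time ceiling from rank $K$ to rank $(3-\epsilon)K$, past the limit of all linear flattenings.

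**Limitations.** The bound is always valid, but its guaranteed strength requires a Gaussian component in the signal. We ran no experiments and claim no gain on the scanned shapes of [1]. Our proof reaches rank $(3-\epsilon)K$ in time $K^{O(\epsilon^{-72})}$, which is far from practical. The method stops at rank $n_1+n_2+n_3-3$, although typical ranks are of order $K^2$. The guarantee excludes images, where $\omega\le3$, and the MLP head is not covered.

## References

1. P. Ashtari, P. Behmandpoor, N. Deligiannis, A. Pižurica. FUTON: Fourier tensor networks for implicit neural representations. arXiv:2602.13414, 2026.
2. B. Lovitz. Explicit tensors beyond the linear flattening barrier. arXiv:2610.08504, 2026.
3. J. M. Landsberg, G. Ottaviani. New lower bounds for the border rank of matrix multiplication. *Theory Comput.* 11, 2015.
4. P. K. Kothari, A. Moitra, A. S. Wein. Overcomplete tensor decomposition via Koszul–Young flattenings. arXiv:2411.14344, 2024.
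5. M. Doležálek, M. Michałek. Nonlinear methods for tensors: determinantal equations for secant varieties beyond cactus. arXiv:2602.12762, 2026.
6. J. M. Landsberg, M. Michałek. A $2n^2-\log_2(n)-1$ lower bound for the border rank of matrix multiplication. *IMRN*, 2018. arXiv:1608.07486.
7. Z. Dvir. Tensor rank and dimension expanders. arXiv:2511.02670, 2025.
8. B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.
9. V. de Silva, L.-H. Lim. Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM J. Matrix Anal. Appl.* 30, 2008.
10. S. B. Hopkins, J. Shi, D. Steurer. Tensor principal component analysis via sum-of-squares proofs. *COLT*, 2015.
11. A. C. Doherty, P. A. Parrilo, F. M. Spedalieri. Complete family of separability criteria. *Phys. Rev. A* 69, 2004.
12. C. Lancien. $k$-extendibility of high-dimensional bipartite quantum states. *Random Matrices Theory Appl.* 5, 2016.
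13. G. Aubrun. Partial transposition of random states and non-centered semicircular distributions. *Random Matrices Theory Appl.* 1, 2012.
14. P. Raghavendra, S. Rao, T. Schramm. Strongly refuting random CSPs below the spectral threshold. *STOC*, 2017.
15. P. K. Kothari, J. Xu. Smooth trade-off for tensor PCA via sharp bounds for Kikuchi matrices. arXiv:2510.03061, 2025.
16. A. Buchholz. Operator Khintchine inequality in non-commutative probability. *Math. Ann.* 319, 2001.
17. A. S. Bandeira, K. Lucca, P. Nizić-Nikolac, R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. *STOC*, 2025.
18. P. Hayden, D. Leung, P. W. Shor, A. Winter. Randomizing quantum states: constructions and applications. *Comm. Math. Phys.* 250, 2004.
19. J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* 11, 2001.
20. G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* 49, 2012.
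21. J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.
22. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
23. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

# Supplementary Material

Appendix A constructs the staircase. Appendix B proves a random matrix estimate, which Appendix C uses to control all pseudo-expectations at once. Appendix D completes the proofs of Proposition 1 and Theorem 2.

## A Proof of Theorem 1

Write $\mathcal Y=\sum_{r=0}^{R-1}a_r\otimes b_r\otimes c_r$, and let vectors with any other index be zero. Put $d=\lceil n_1/q\rceil$. Round indices down by $\bar\imath=d\lfloor i/d\rfloor$ and $\bar\jmath=d\lfloor j/d\rfloor$, so that each takes at most $q$ values.

Given a sequence of vectors, a QR factorization provides an orthonormal basis whose $i$th member, counted from zero, is orthogonal to the first $i$ vectors. Choose in this way bases $(u_i)$ and $(w_k)$, and one basis $(v_j^{\bar\imath})$ for each value of $\bar\imath$, with

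$$u_i\perp a_0,\dots,a_{i-1},\qquad v_j^{\bar\imath}\perp b_{\bar\imath},\dots,b_{\bar\imath+j-1},\qquad w_k\perp c_{R-1},\dots,c_{R-k}.$$

The $N$ vectors $u_i\otimes v_j^{\bar\imath}\otimes w_k$ are orthonormal. If $\bar\imath+j+k\ge R$, the three index ranges cover $0,\dots,R-1$, so the vector is orthogonal to every term of $\mathcal Y$.

For the first kind, project onto the vectors with $\bar\imath+\bar\jmath+k\ge R$. Each pair $(\bar\imath,\bar\jmath)$ contributes one product of projectors. For the second kind, project onto those with $\bar\imath+j\ge R$. Each $\bar\imath$ contributes one product $P\otimes Q\otimes I$.

Rounding lowers the index sum by at most $2(d-1)\le2n_1/q$. For each $(j,k)$ it therefore discards at most $2n_1/q$ values of $i$, and at most $2N/q$ triples in total. ∎

## B A Random Matrix Estimate

**Objective and takeaway.** We place one random matrix in $\ell$ overlapping tensor positions and show that the norm of the sum grows like $\sqrt\ell$. The estimate loses no logarithm of the dimension, which is what allows a level independent of $K$.

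**Setting.** Let $(g_{ijk})$ be a standard Gaussian $n_1\times n_2\times n_3$ tensor with slices $g_k\in\mathbb R^{n_1}\otimes\mathbb R^{n_2}$. The *partial transpose* is the linear map $(A\otimes A')^\Gamma=A\otimes A'^\top$. It preserves inner products and symmetry. Put

$$\Delta=\Big(\sum_kg_kg_k^\top-n_3I\Big)^\Gamma=\sum_{i,i',\lambda,\rho,k}\big(g_{i\lambda k}g_{i'\rho k}-\delta_{ii'}\delta_{\lambda\rho}\big)\,e_ie_{i'}^\top\otimes e_\rho e_\lambda^\top .$$

When a space contains several copies of $\mathbb R^{n_2}$, a superscript $(b)$ means that the matrix uses the $b$th copy and is the identity on the other copies.

**Lemma 1 (Moments).** *Let $\ell,p\ge1$ be integers with $\omega\ge8\ell p^2$, and let $A_1,\dots,A_\ell$ be fixed symmetric $m\times m$ contractions. On $\mathbb R^m\otimes\mathbb R^{n_1}\otimes(\mathbb R^{n_2})^{\otimes\ell}$, the matrix $T=\sum_{b=1}^\ell A_b\otimes\Delta^{(b)}$ satisfies*
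$$\mathbb E\operatorname{tr}T^{2p}\le m\,n_1n_2^\ell\,(162\,\ell N)^p .$$

*Proof.* The hypothesis gives

$$n_1,n_2,n_3\ge\max\{4p,\ell\},\qquad 4p\ell n_1\le\sqrt{2\ell N}. \tag{5}$$

*Wick expansion.* Put $J_{\lambda\rho}=\sum_bA_b\otimes(e_\rho e_\lambda^\top)^{(b)}$. In the expansion of $\operatorname{tr}T^{2p}$, position $t$ carries $J_{\lambda_t\rho_t}$ and the centered product of $g_{i_t\lambda_tk_t}$ and $g_{i_{t+1}\rho_tk_t}$, where $i_{2p+1}=i_1$. Call these two Gaussian factors the *slots* $t^-$ and $t^+$, ordered $1^-,1^+,2^-,2^+,\dots$

By Wick's formula, the expectation is a sum over pairings $\pi$ of the $4p$ slots, with paired slots carrying equal indices. Centering removes the pairings that contain a pair $\{t^-,t^+\}$.

Join $t^+$ to $(t+1)^-$ cyclically by *1-links*, and $t^-$ to $t^+$ by *3-links*. Let $c_1$ and $c_3$ count the cycles that $\pi$ forms with the 1-links and with the 3-links. Summing over the first and third indices gives

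$$\mathbb E\operatorname{tr}T^{2p}=\sum_\pi n_1^{c_1}n_3^{c_3}D_\pi,\qquad D_\pi=\sum\operatorname{tr}\big(J_{\lambda_1\rho_1}\cdots J_{\lambda_{2p}\rho_{2p}}\big),$$

where the last sum assigns one of $n_2$ colors, the second index, to each pair of $\pi$.

A slot *opens* if its partner comes later, and *closes* otherwise. Let $a$ count the positions where both slots open. Let $u$ count those where only $t^+$ opens, and $v$ those where only $t^-$ opens. Half of all slots open, so both slots close at exactly $a$ positions, and $2a+u+v=2p$.

*Bounding one pairing.* Let $S_t$ be the set of pairs with exactly one slot in positions $1,\dots,t$. Define a block matrix $F_t$ with block rows indexed by colorings of $S_{t-1}$ and block columns by colorings of $S_t$. Its block is $J_{\lambda_t\rho_t}$ if the colorings agree on $S_{t-1}\cap S_t$, and zero otherwise. Then $D_\pi=\operatorname{tr}(F_1\cdots F_{2p})$. Up to permutations, $F_t$ is an identity tensored with one of the following.

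- If both slots open, it is the block row of all $J_{\lambda\rho}$. The sum $\sum_{\lambda,\rho}(e_\rho e_\lambda^\top)^{(b)}(e_\lambda e_\rho^\top)^{(b')}$ is $n_2I$ for $b=b'$ and a swap of two copies otherwise. So $\|F_t\|^2\le\ell n_2+\ell^2\le2\ell n_2$.
- If both close, it is the block column. The same bound holds, since $J_{\lambda\rho}^\top=J_{\rho\lambda}$.
- If only $t^+$ opens, it is $\sum_{\lambda,\rho}e_\lambda e_\rho^\top\otimes J_{\lambda\rho}$. Each $A_b$ is tensored with a swap, so $\|F_t\|\le\ell$.
- If only $t^-$ opens, it is $\sum_{\lambda,\rho}e_\rho e_\lambda^\top\otimes J_{\lambda\rho}$. Each $A_b$ is tensored with $n_2$ times a projector, so $\|F_t\|\le\ell n_2$.

Consequently,

$$|D_\pi|\le m\,n_2^\ell\,(2\ell n_2)^a\,\ell^u\,(\ell n_2)^v. \tag{6}$$

*Counting pairings.* The last slot of a cycle with 3-links is some $t^+$ at a position where both slots close. The last slot of a cycle with 1-links is a closing $t^-$, except for the one cycle through the link from $(2p)^+$ to $1^-$. Call these $c_3+c_1-1$ slots *forced*, and the other closing slots *free*. It follows that

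$$d_3=a-c_3\ge0,\qquad d_1=a+u-(c_1-1)\ge0 .$$

The number of free slots is $2p-c_3-(c_1-1)=v+d_1+d_3$.

Label each slot as opening, forced or free. There are at most $3^{4p}$ labelings, and each determines $a,u,v,d_1,d_3$. Given a labeling, rebuild $\pi$ from left to right. A free slot has at most $4p$ possible partners. A forced slot has at most one, because all other pairs of its cycle are already known: follow its link, then known pairs and links alternately, until an unpaired slot is reached. Here we use 1-links for a forced $t^-$ and 3-links for a forced $t^+$.

Each labeling therefore arises from at most $(4p)^{v+d_1+d_3}$ pairings. By (6), their total contribution is at most

$$m\,n_1n_2^\ell\,(2\ell N)^a(\ell n_1)^u(4p\ell n_2)^v\Big(\frac{4p}{n_1}\Big)^{d_1}\Big(\frac{4p}{n_3}\Big)^{d_3}\le m\,n_1n_2^\ell\,(2\ell N)^p,$$

where the inequality uses (5). Multiplying by $3^{4p}=81^p$ proves the lemma. ∎

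## C The Relaxation on Gaussian Noise

For an $N\times N$ matrix $E$, let $\nu(E)=\sup_{\mathcal L}\mathcal L\langle E,X\rangle$ over pseudo-expectations of level $\ell$, with $X$ as in Section 4.1. Conditions (P1) and (P2) are unchanged by negating $X_1$ or transposing all $X_c$. Thus $\nu$ is a seminorm and $\nu(E^\top)=\nu(E)$.

Throughout this appendix, $w\in\mathbb R^N$ is a fixed unit vector and $g\in\mathbb R^N$ is standard Gaussian.

**Lemma 2 (Three modes).** *If $\ell\ge1$ and $\omega\ge32\ell^3\ln^2N$, then $\mathbb E\,\nu(wg^\top)\le9\,\ell^{-1/8}\sqrt N$.*

*Proof.* Fix $g$ and $\mathcal L$, and put $Y=X_1\otimes X_2$. Applying (P2) twice gives

$$\mathcal L\|Y^\top v\|^2\le\|v\|^2\quad\text{for every constant vector }v. \tag{7}$$

*Removing the third mode.* An SVD gives $w=\sum_rv_r\otimes u_r$, with at most $n_3$ orthonormal vectors $v_r\in\mathbb R^{n_1n_2}$ and $\sum_r\|u_r\|^2=1$. Then

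$$w^\top Xg=\sum_{r,k}(v_r^\top Yg_k)(u_r^\top X_3e_k),\qquad \sum_{r,k}\mathcal L\big[(u_r^\top X_3e_k)^2\big]\le1 .$$

Put $\Omega=\sum_rv_rv_r^\top$. By (2) and (7),

$$\big(\mathcal L[w^\top Xg]\big)^2\le\mathcal L\Big\langle\Omega,\ Y\Big(\sum_kg_kg_k^\top\Big)Y^\top\Big\rangle\le n_3^2+\mathcal L\langle\Omega^\Gamma,Y\Delta Y^\top\rangle. \tag{8}$$

The last step uses $(YEY^\top)^\Gamma=YE^\Gamma Y^\top$, which holds for tensor products $E$ and hence for all $E$.

*Large eigenvalues.* For a threshold $\theta>0$, write $\Omega^\Gamma=\Omega_1+\theta A$, where $\Omega_1$ keeps the eigenvalues of modulus above $\theta$. Then $A$ is a symmetric contraction that does not depend on $g$. Since $\|\Omega^\Gamma\|_F^2\le n_3$, the moduli of the eigenvalues of $\Omega_1$ sum to at most $n_3/\theta$. Applying (2) and (7) to each eigenvector gives

$$\mathcal L\langle\Omega_1,Y\Delta Y^\top\rangle\le\frac{n_3}{\theta}\|\Delta\|. \tag{9}$$

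*Small eigenvalues.* For $0\le j\le\ell$, define

$$h=\frac{\langle A,Y\Delta Y^\top\rangle}{n_1n_2},\quad \mu=\frac{\|X_2\|_F^2}{n_2},\quad f_j=\frac{\operatorname{vec}(X_1\otimes X_2^{\otimes j})}{(n_1n_2^j)^{1/2}},\quad T_j=\sum_{b=1}^jA^{(b)}\otimes\Delta^{(b)} .$$

The identity $\operatorname{vec}(F)^\top(A'\otimes E)\operatorname{vec}(F)=\langle A',FEF^\top\rangle$ gives $f_j^\top T_jf_j=j\mu^{j-1}h$. Also $\|f_j\|^2=\mu^j\|X_1\|_F^2/n_1$. The binomial theorem now yields two polynomial identities:

$$\sum_{j=0}^\ell\binom\ell j(1-\mu)^{\ell-j}f_j^\top T_jf_j=\ell h,\qquad \sum_{j=0}^\ell\binom\ell j(1-\mu)^{\ell-j}\|f_j\|^2=\frac{\|X_1\|_F^2}{n_1}.$$

Moreover, $\mathcal L[(1-\mu)^rf^2]\ge0$ whenever $r+\deg f\le\ell+1$. For even $r$ this is (P1). For odd $r$, apply (P2) to the vectors $(1-\mu)^{(r-1)/2}f\,e_i$ and sum over $i$.

Let $T_*=\max_j\|T_j\|$. Each $f_j^\top(T_*I-T_j)f_j$ is a sum of squares of polynomials of degree $j+1$. The two identities therefore give

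$$\ell\,\mathcal L[h]\le T_*\,\mathcal L\|X_1\|_F^2/n_1\le T_* . \tag{10}$$

*Taking expectations.* Inequalities (8)–(10) hold for every $\mathcal L$, so

$$\nu(wg^\top)^2\le n_3^2+\frac{n_3}\theta\|\Delta\|+\frac{\theta n_1n_2}\ell\,T_* .$$

Pad $T_1,\dots,T_\ell$ with identities so that each uses $\ell$ copies. Their direct sum has norm $T_*$. It has the form of Lemma 1, with $A_b=\operatorname{diag}(\mathbf 1_{b\le j})_{j=1}^\ell\otimes A^{(b)}$ and $m=\ell n_1n_2^\ell$.

Take $p=\lceil\ell\ln N\rceil\le2\ell\ln N$. Then $\omega\ge8\ell p^2$ and $mn_1n_2^\ell\le N^{2\ell}\le e^{2p}$, so

$$\mathbb E\,T_*\le e\sqrt{162\,\ell N}\le35\sqrt{\ell N}.$$

Lemma 1 with one copy and the same $p$ gives $\mathbb E\|\Delta\|\le35\sqrt N$. Finally, choose $\theta=\ell^{1/4}n_3/\sqrt N$ and note that $n_3^2\le N/\omega\le N\ell^{-1/4}$. This gives $\mathbb E\,\nu(wg^\top)^2\le71N\ell^{-1/4}$. ∎

**Lemma 3 (Two modes).** *At level $0$, $\mathbb E\,\nu(wg^\top)\le4\sqrt{\ln N/\omega}\,\sqrt N$.*

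*Proof.* Let $W_k$ and $G_k$ be the $n_1\times n_2$ slices of $w$ and $g$. We reweight both sides, as in noncommutative Grothendieck inequalities [20]. Put

$$B_1=\sum_kW_kW_k^\top+\frac I{n_1},\qquad B_2=\sum_kW_k^\top W_k+\frac I{n_2},\qquad F=\sum_kB_1^{-1/2}W_kB_2^{-1/2}\otimes G_k .$$

Then $w^\top Xg=\operatorname{vec}(B_1^{1/2}X_1)^\top F\operatorname{vec}(B_2^{1/2}X_2)$. By (P2), $\mathcal L\|B_c^{1/2}X_c\|_F^2\le\operatorname{tr}B_c=2$, so (2) gives $\nu(wg^\top)\le2\|F\|$.

Since $B_c^{-1}\preceq n_cI$, we have $\mathbb E\,FF^\top\preceq n_2^2I$ and $\mathbb E\,F^\top F\preceq n_1^2I$. A centered Gaussian $d_1\times d_2$ matrix whose two second-moment matrices have norm at most $v$ has expected norm at most $\sqrt{2v\ln(d_1+d_2)}$ [21, Thm. 4.1.1]. Here $d_1+d_2\le N^2$, so $\mathbb E\|F\|\le2n_1\sqrt{\ln N}$. Substitute $n_1=\sqrt{N/\omega}$. ∎

## D Proofs of Proposition 1 and Theorem 2

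**Proof of Proposition 1.** The unknowns in (3) are the values of $\mathcal L$ on the $N^{O(\ell+1)}$ nonconstant monomials. All constraints are linear matrix inequalities of size $N^{O(\ell+1)}$ with rational data.

The feasible set is bounded. Indeed, (P1) and (P2) give $\mathcal L[(xf)^2]\le\mathcal L[f^2]$ for each variable $x$ and each $f$ of degree at most $\ell$. By induction and (2), every monomial has value in $[-1,1]$.

The set also has an explicit interior point. Give the last variable factor of $X$ the mean $(1-\frac1{2q})I$, and the other $X_c$ the mean $\frac1{2q}I$. Add independent uniform noise on $[-\frac1{4qn_1},\frac1{4qn_1}]$ to all entries. This distribution has a density and satisfies $\|X_c\|\le1-\frac1{4q}$, so (P1) and (P2) hold strictly. It gives $H=(1-\frac1{2q})I$, which satisfies the remaining constraints strictly.

The moments of this distribution are rationals with $N^{O(\ell+1)}$ bits. The feasible set therefore contains a ball of radius $2^{-N^{O(\ell+1)}}$ around them. Given inner and outer balls and a separation oracle, the ellipsoid method optimizes a linear function in time polynomial in the encoding lengths and $b$ [22]. A test of positive semidefiniteness supplies the oracle. ∎

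**Proof of Theorem 2.**

*(1)* Let $\mathcal Y$ be real or complex of rank at most $R$. Take $\Pi$ from Theorem 1, of the kind matching the level, and put $H=\operatorname{Re}\Pi$. Then $H$ is symmetric, $0\preceq H\preceq I$, and $\operatorname{tr}H=\operatorname{tr}\Pi\ge M_R-2N/q$.

The real and imaginary parts of a projector are real contractions. So $\operatorname{Re}(P\otimes Q\otimes S)$ is a sum of four products of real contractions, with signs absorbed, and $\operatorname{Re}(P\otimes Q)\otimes I$ is a sum of two. After padding with zeros, $H$ is a sum of exactly $\tau$ such products. The uniform distribution on their factors gives $H=\tau\mathcal L[X]$, so $H$ is feasible in (3). As $z$ is real and $\Pi y=0$,

$$\|z-y\|^2\ge\|\Pi z\|^2=z^\top Hz\ge\underline\varepsilon_{R,\ell}(\mathcal Z)^2 .$$

The other two inequalities are those of [1]. The ceiling is a minimum of the 1-Lipschitz functions $z\mapsto\|H^{1/2}z\|$, so it is 1-Lipschitz.

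*(2)* Put $E=z_0\xi^\top+\xi z_0^\top+\xi\xi^\top-\Sigma$. Every feasible $H$ satisfies

$$z^\top Hz\ge\underline\varepsilon_{R,\ell}(\mathcal Z_0)^2+\operatorname{tr}(H\Sigma)-\tau\,\nu(E). \tag{11}$$

Let $\lambda\le\sigma^2$ be the $M_R$th smallest eigenvalue of $\Sigma$, or zero if $M_R=0$. Since $0\preceq H\preceq I$, we have $\operatorname{tr}H(\Sigma-\lambda I)\ge\Lambda_R-\lambda M_R$. The trace constraint and $q\ge1/\eta$ then give

$$\operatorname{tr}(H\Sigma)\ge\Lambda_R-2\eta\,\sigma^2N. \tag{12}$$

It remains to bound $\nu(E)$. Put $\gamma=9\eta^3$ if $\ell\ge1$, and $\gamma=4\eta^2$ if $\ell=0$. The vector $\sigma g$ has the law of $\xi$ plus an independent centered Gaussian. Jensen's inequality and Lemmas 2 and 3 thus give, for every fixed $w$,

$$\mathbb E\,\nu(w\xi^\top)\le\sigma\,\mathbb E\,\nu(wg^\top)\le\gamma\sigma\sqrt N\,\|w\|. \tag{13}$$

For the quadratic term, let $\xi'$ be an independent copy of $\xi$. The vectors $\xi_\pm=(\xi\pm\xi')/\sqrt2$ are again independent copies of $\xi$, and $\xi\xi^\top-\xi'\xi'^\top=\xi_+\xi_-^\top+\xi_-\xi_+^\top$. By Jensen's inequality and (13), conditioned on $\xi_+$,

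$$\mathbb E\,\nu(\xi\xi^\top-\Sigma)\le\mathbb E\,\nu(\xi\xi^\top-\xi'\xi'^\top)\le2\,\mathbb E\,\nu(\xi_+\xi_-^\top)\le2\gamma\sigma^2N .$$

Hence $\mathbb E\,\nu(E)\le2\gamma\big(\sigma^2N+\sigma\sqrt N\|z_0\|\big)$. Since $\eta\le1$, we have $q\le2/\eta$. So $2\tau\gamma\le288\eta$ for $\ell\ge1$, and $2\tau\gamma\le32\eta$ for $\ell=0$. Inserting (12) into (11), minimizing over $H$ and taking expectations proves (4).

*(3)* By item 1, $f(g)=\underline\varepsilon_{R,\ell}(z_0+\Sigma^{1/2}g)$ is a $\sigma$-Lipschitz function of a standard Gaussian vector. Such a function has variance at most $\sigma^2$ and satisfies $\Pr[f<\mathbb Ef-u\sigma]\le e^{-u^2/2}$ [23, Thms. 3.20 and 5.6]. The variance bound gives $\mathbb Ef\ge(\mathbb Ef^2)^{1/2}-\sigma$, and the claim follows. ∎
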